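# Three Laplacian Solves Precondition a Symmetric Diagonally Dominant System on Its Own Sparsity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A$ be an $n\times n$ real symmetric, positive definite, diagonally dominant (DD) matrix whose off-diagonal entries have arbitrary signs. The usual way to remove the signs is to pass to a double cover of the sparsity graph, which can destroy planarity and grid structure. We ask how many sign-free solves are needed if the graph must stay the same.

A *$k$-term sign-free preconditioner* is an approximate inverse $\sum_{i=1}^k F_iN_iF_i$, where each $F_i$ is diagonal and each $N_i$ is positive semidefinite and entrywise nonnegative. We show that the best spectral condition number achievable in the worst case is:

1. $\Theta(n)$ for $k=1$;
2. $\Theta(\log^2 n)$ for $k=2$, and at most $94$ if the sparsity graph is planar;
3. $O(1)$ for $k=3$, and at most $14$ for $k\ge4$.

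In the upper bounds, every $N_i$ is the inverse of one Laplacian matrix with off-diagonal entries $-|a_{uv}|$. For complex Hermitian positive definite DD matrices, with terms $F_iN_iF_i^*$, the answer is $\Theta(\log^2n)$ for one term and $O(1)$ for two. Up to constant factors, the bounds for general graphs are attained by a randomized algorithm. Its expected number of real arithmetic operations is polynomial in $n$, though far from linear, whatever the entries are.

**Keywords**—Linear systems, Diagonally dominant matrices, Signed graphs, Preconditioners, Condition number, Hardy inequality.

## 1. INTRODUCTION

This paper determines the cost of ignoring the signs of a diagonally dominant matrix while keeping its sparsity graph. Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $A=\{a_{uv}\}$ is an $n\times n$ Hermitian positive definite matrix over $\mathbb K$, with $n\ge2$. We assume that $A$ is DD, meaning that
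$$d_u=a_{uu}-\sum_{v\ne u}|a_{uv}|\ge0\qquad\text{for all }u.$$
We write $B\preceq C$ if $C-B$ is positive semidefinite, and $\|x\|_B=(x^*Bx)^{1/2}$.

### 1.1. Diagonally Dominant Matrices and Their Signs

The sparsity graph $G(A)$ has an edge $e=uv$ whenever $u\neq v$ and $a_{uv}\ne0$. Its *weight* is $w_e=|a_{uv}|$ and its *sign* is $\sigma_{uv}=-a_{uv}/|a_{uv}|$. Then
$$x^*Ax=\sum_{e=uv}w_e|x_u-\sigma_{uv}x_v|^2+\sum_ud_u|x_u|^2. \tag{1}$$

Following Reif [1], we call a real symmetric DD matrix with nonpositive off-diagonal entries a *Laplacian matrix*; its row sums may be positive. Let $\langle A\rangle$ be the Laplacian matrix with the diagonal of $A$ and off-diagonal entries $-|a_{uv}|$.

Gremban [2] reduces a real DD system to a Laplacian system on a double cover of $G(A)$. A method designed for $G(A)$ need not apply to the cover. For example, the octahedron with all signs $-1$ is planar, but its cover is bipartite with 12 nodes and 24 edges, and so is not.

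Reif [1, Section 4.1] stays on $G(A)$. He replaces the nonzero off-diagonal entries by one common value, so that multigrid or a fixed factorization can be used. His condition number bound [1, Lemma 3.2] involves only magnitudes, and it needs a further hypothesis on the signs. To see this, let $G(A)$ be a cycle with unit weights, diagonal entries $2+\delta$, and exactly one sign $-1$. As $\delta\to0$, the matrix $\langle A\rangle$ becomes singular and $A$ does not. We ask what can be achieved on $G(A)$ with no hypothesis on the signs.

### 1.2. Sign-Free Preconditioners

The inverse of a nonsingular Laplacian matrix is entrywise nonnegative. We therefore define a *$k$-term sign-free preconditioner* over $\mathbb K$ to be a positive definite matrix
$$P=\sum_{i=1}^kF_iN_iF_i^*, \tag{2}$$
where each $F_i$ is diagonal over $\mathbb K$, and each $N_i$ is real, symmetric, positive semidefinite and entrywise nonnegative. In particular, $N_i$ may be the inverse of any Laplacian matrix, or a principal submatrix of the inverse of a larger one.

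The quality of $P$ is its *spectral condition number*
$$\kappa(A,P)=\lambda_{\max}(PA)/\lambda_{\min}(PA).$$
This eigenvalue ratio governs the preconditioned conjugate gradient method. It differs from the Euclidean condition number used in [1].

### 1.3. Our Results and Previous Treatments of Signs

OUR RESULTS. Let $D$ be the real dimension of $\mathbb K^k$. We prove that the worst case over $A$ of the best $\kappa(A,P)$ has order $n$, $\log^2n$ or $1$, according as $D=1$, $D=2$ or $D\ge3$. The lower bounds apply to every preconditioner (2). The upper bounds use a single Laplacian matrix $M=\langle A\rangle+\Lambda$, with $\Lambda$ diagonal and nonnegative.

It follows that any preconditioning method for Laplacian matrices on a given graph extends to positive definite DD matrices on that graph. After a polynomial precomputation, the condition number and the work per iteration grow only by constant factors.

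OUR METHODS. We put a unit vector of $\mathbb K^k$ at each node so as to minimize the total disagreement with the signs. The diagonal matrix $\Lambda$ records the disagreement that remains. The main step is the Hardy-type inequality $\Lambda\preceq HA$, with $H$ of optimal order in each dimension $D$.

COMPARISON WITH PREVIOUS WORK. Besides the double cover, there are two standard treatments of signs. Diagonal compensation [3] moves unwanted entries to the diagonal. This gives a one-term preconditioner, so it must lose a factor $\Omega(n)$ in the worst case; we show that three compensated matrices together lose only a constant. Maximum-weight-basis preconditioners [4] keep the signs and sparsify the signed graph.

Nearly linear solvers are known for real DD systems [5,6] and for Hermitian and block DD systems [7]. Our results concern the structure of preconditioners and do not improve those running times. Cheeger inequalities [8,9] relate sign disagreement to individual eigenvalues, whereas a preconditioner must control the whole quadratic form. To our knowledge, it was not known that any fixed number of terms in (2) gives a bounded condition number.

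Several ingredients come from elsewhere.

- The additive form (2) is an auxiliary space preconditioner [10]. Placing a twisted line bundle inside a trivial bundle is the idea behind universal connections [11].
- Our minimization is the Burer–Monteiro relaxation [12] of a synchronization problem.
- For real $k\ge4$, the Hardy inequality follows from a known second variation calculation. It is used by Schoen and Uhlenbeck [13] for harmonic maps, and in discrete form by Mei *et al.* [14] and by McRae and Boumal [15]. Its constant is infinite at $k=3$.
- For the smaller dimensions we adapt the random projection and hole-filling argument of Hardt, Kinderlehrer and Lin [16], and integrate over level sets in the manner of Maz'ya [17].
- The two-term lower bound combines a parity argument of Borsuk–Ulam type [18] with the logarithmic test function familiar from substructuring [19].

### 1.4. Organization

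Section 2 recalls two facts about preconditioned iterations. Section 3 reduces condition number bounds to a Hardy inequality. Section 4 states our results and proves those for four terms and for planar graphs. Section 5 proves the general upper and lower bounds, and Section 6 concludes. The Appendix gives the polynomial construction.

## 2. ADDITIVE PRECONDITIONED ITERATIONS

The following is standard [10]. We include the short proof.

**PROPOSITION 2.1.** *Let $P=\sum_iR_iB_i^{-1}R_i^*$, where the $B_i$ are positive definite.*

*(a) If $\|\sum_iR_iy_i\|_A^2\le c\sum_i\|y_i\|_{B_i}^2$ for all vectors $y_i$, then $P\preceq cA^{-1}$.*

*(b) If every $x$ can be written as $\sum_iR_iy_i$ with $\sum_i\|y_i\|_{B_i}^2\le c'\|x\|_A^2$, then $A^{-1}\preceq c'P$.*

*If both hypotheses hold, then $\kappa(A,P)\le cc'$.*

**PROOF.** Fix a vector $b$. For (a), take $y_i=B_i^{-1}R_i^*b$. By the Cauchy–Schwarz inequality,
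$$b^*Pb=b^*\sum_iR_iy_i\le\|b\|_{A^{-1}}(c\,b^*Pb)^{1/2}.$$
For (b), decompose $x=A^{-1}b$. Then
$$b^*A^{-1}b=\sum_i(R_i^*b)^*y_i\le(b^*Pb)^{1/2}(c'\,b^*A^{-1}b)^{1/2}.\qquad∎$$

An *$\epsilon$-solution* of $Ax=b$, for $0<\epsilon<1$, is a vector $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$. Let $\kappa(A)=\|A\|\|A^{-1}\|$. The relative residual is at most $\sqrt{\kappa(A)}$ times the relative error in $\|\cdot\|_A$. The usual conjugate gradient estimate [20] therefore gives the following.

**PROPOSITION 2.2.** *The conjugate gradient method preconditioned by $P$ finds an $\epsilon$-solution in $O(\sqrt{\kappa(A,P)}\log(2\kappa(A)/\epsilon))$ iterations.*

## 3. BOUNDING PRECONDITIONER CONDITION BY FRAMES

A *frame* in $\mathbb K^k$ assigns a unit vector $f_u=(f_{u,1},\dots,f_{u,k})^\top$ to each node $u$. The *defect* of an edge $e=uv$ and the *energy* of the frame are
$$\rho_e=\|f_u-\sigma_{uv}f_v\|\le2,\qquad \mathcal E(f)=\sum_ew_e\rho_e^2.$$
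Let $\Lambda_f$ be the diagonal matrix defined by
$$x^*\Lambda_fx=\tfrac12\sum_{e=uv}w_e\rho_e^2\,(|x_u|^2+|x_v|^2). \tag{3}$$
The preconditioner of the frame is given by
$$M_f=\langle A\rangle+\Lambda_f,\qquad F_i=\operatorname{diag}(f_{1,i},\dots,f_{n,i}),\qquad P_f=\sum_{i=1}^kF_iM_f^{-1}F_i^*.$$
Thus $M_f$ is a Laplacian matrix with the same sparsity graph and edge weights as $A$.

**LEMMA 3.1.** *The matrix $M_f$ is positive definite. If $\Lambda_f\preceq HA$, then $\kappa(A,P_f)\le4+6H$. For $\mathbb K=\mathbb R$ the bound improves to $2+4H$.*

**PROOF.** Given $y_1,\dots,y_k\in\mathbb K^n$, let $Y_u\in\mathbb K^k$ list their entries at $u$. Then
$$\sum_i\|y_i\|_{M_f}^2=\sum_{e=uv}w_e\Big[\|Y_u-Y_v\|^2+\tfrac12\rho_e^2(\|Y_u\|^2+\|Y_v\|^2)\Big]+\sum_ud_u\|Y_u\|^2. \tag{4}$$
For an edge $e=uv$ with sign $\sigma$, put $p=(f_u+\sigma f_v)/2$ and $q=(f_u-\sigma f_v)/2$. We have $\|p\|\le1$ and $\|q\|=\rho_e/2$.

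First let $x=\sum_iF_iy_i$, so that $x_u=f_u^\top Y_u$. Then $|x_u|\le\|Y_u\|$ and
$$x_u-\sigma x_v=p^\top(Y_u-Y_v)+q^\top(Y_u+Y_v).$$
Hence $|x_u-\sigma x_v|^2$ is at most twice the bracket in (4), and
$$\|x\|_A^2\le2\sum_i\|y_i\|^2_{M_f}.$$
In particular, $M_fz=0$ forces $F_iz=0$ for every $i$, and so $z=0$. Thus $M_f$ is positive definite, and Proposition 2.1(a) applies with $c=2$.

Next let $x$ be arbitrary and take $y_i=F_i^*x$. Then $\sum_iF_iy_i=x$, $Y_u=\bar f_ux_u$, and
$$Y_u-Y_v=\bar p\,(x_u-\sigma x_v)+\bar q\,(x_u+\sigma x_v).$$
It follows that
$$\|Y_u-Y_v\|^2\le2|x_u-\sigma x_v|^2+\rho_e^2(|x_u|^2+|x_v|^2). \tag{5}$$
So (4) is at most $2x^*Ax+3x^*\Lambda_fx$, and Proposition 2.1(b) applies with $c'=2+3H$. In the real case $p\perp q$, so the right side of (5) may be halved. This gives $c'=1+2H$. ∎

In the real case a frame can be rounded to signs. A *signing* is a vector $s\in\{\pm1\}^n$, and it *frustrates* the edge $uv$ if $s_u\ne\sigma_{uv}s_v$. The *compensated matrix* $A_s$ is obtained from $A$ by deleting each frustrated edge and adding its weight to the diagonal entries at both ends. With $S=\operatorname{diag}(s)$, the matrix $SA_sS$ is Laplacian, and its sparsity graph is a subgraph of $G(A)$.

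**LEMMA 3.2.** *Let $\mathbb K=\mathbb R$ and $\Lambda_f\preceq HA$. Let the signing $s_i$ equal $1$ at $u$ if $f_{u,i}\ge0$, and $-1$ otherwise. Then*
$$\kappa\Big(A,\sum_{i=1}^kA_{s_i}^{-1}\Big)\le k(2+16H).$$

**PROOF.** Compensation replaces the term $(x_u-\sigma x_v)^2$ of (1) by $2(x_u^2+x_v^2)$. Hence $A\preceq A_{s_i}$, and $\sum_iA_{s_i}^{-1}\preceq kA^{-1}$.

For the other direction, write $x=\sum_iF_i^2x$. Fix an edge $e=uv$ and put $\delta_i=|f_{u,i}-\sigma f_{v,i}|$, so that $\sum_i\delta_i^2=\rho_e^2$. We bound the coefficient of $w_e$ in $\|F_i^2x\|^2_{A_{s_i}}$.

If $s_i$ frustrates $e$, then $\delta_i=|f_{u,i}|+|f_{v,i}|$, and the coefficient is at most $2\delta_i^2(x_u^2+x_v^2)$. Otherwise we use $|f_{u,i}^2-f_{v,i}^2|\le2\delta_i$, and the coefficient is
$$(f_{u,i}^2x_u-\sigma f_{v,i}^2x_v)^2\le2f_{u,i}^4(x_u-\sigma x_v)^2+8\delta_i^2x_v^2.$$
Since $\sum_if_{u,i}^4\le1$, summing gives
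$$\sum_i\|F_i^2x\|^2_{A_{s_i}}\le2x^\top Ax+16x^\top\Lambda_fx.$$
Now apply Proposition 2.1(b). ∎

## 4. OPTIMAL SIGN-FREE PRECONDITIONERS

### 4.1. Our Results for General Sparsity Graphs

Recall that $D=k$ for $\mathbb K=\mathbb R$ and $D=2k$ for $\mathbb K=\mathbb C$. Define
$$K_2=18(1+\ln2n),\qquad K_D=27\quad(D\ge3),$$
$$H_1=4n,\qquad H_D=192K_D^2\quad(D\ge2).$$
Frames of minimum energy exist by compactness. We prove the next theorem in Section 5.1.

**THEOREM 4.1.** *Let $A$ be a Hermitian positive definite DD matrix over $\mathbb K$, and let $f$ be a frame of minimum energy in $\mathbb K^k$. Then $\Lambda_f\preceq H_DA$. Consequently,*
$$\kappa(A,P_f)\le\begin{cases}16n+2,&D=1,\\ O(\log^2n),&D=2,\\ 10^6,&D\ge3.\end{cases}$$

For $\mathbb K=\mathbb C$ and $k=1$, the matrix $F_1$ is unitary. So a change of phase in each variable brings $A$ within a spectral factor $O(\log^2n)$ of a real Laplacian matrix on $G(A)$.

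Exact minimization of the energy includes the maximum cut problem, but the Appendix shows that it is not needed.

**THEOREM 4.2.** *For $D\le4$, a frame with $\Lambda_f\preceq(4H_D+2)A$ can be found in $O(n^{12})$ expected operations. Real arithmetic, comparisons, square roots and uniform random reals are counted at unit cost.*

Theorems 4.1 and 4.2 with Lemma 3.2 give the first corollary.

**COROLLARY 4.1.** *Every real symmetric positive definite DD matrix $A$ has three signings with*
$$\kappa\big(A,\;A_{s_1}^{-1}+A_{s_2}^{-1}+A_{s_3}^{-1}\big)=O(1).$$
*They can be found in expected polynomial work.*

**COROLLARY 4.2.** *Fix a graph $G$. Suppose that every nonsingular Laplacian matrix $M$ on $G$ has a symmetric positive definite preconditioner $Z$, applicable in work $W$, with $\kappa(M,Z)\le\kappa_0$. Let $A$ be a Hermitian positive definite DD matrix on $G$ with $m$ nonzeros. After expected polynomial precomputation and the construction of one such $Z$, an $\epsilon$-solution of $Ax=b$ can be computed for any $b$ in work*
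$$O\big((m+W)\sqrt{\kappa_0}\,\log(2\kappa(A)/\epsilon)\big).$$

**PROOF.** Apply Theorem 4.2 with $k=3$ in the real case and $k=2$ in the complex case. Let $Z$ precondition $M_f$. By Lemma 3.1,
$$\kappa\Big(A,\sum_iF_iZF_i^*\Big)\le\kappa_0\,\kappa(A,P_f)=O(\kappa_0).$$
Now use Proposition 2.2. ∎

A fourth term gives a small constant. The proof is the second variation calculation of [13–15].

**THEOREM 4.3.** *Let $\mathbb K=\mathbb R$ and $k\ge4$. Every local minimizer $f$ of the energy satisfies $\Lambda_f\preceq\frac{k-1}{k-3}A$. Hence $\kappa(A,P_f)\le14$.*

**PROOF.** Put $c_e=\sigma_{uv}f_u^\top f_v=1-\rho_e^2/2$. Given vectors $\xi_u\perp f_u$, consider the frames $(f_u+t\xi_u)/\|f_u+t\xi_u\|$. The coefficient of $t^2$ in their energy is nonnegative:
$$\sum_{e=uv}w_e\big[c_e(\|\xi_u\|^2+\|\xi_v\|^2)-2\sigma_{uv}\xi_u^\top\xi_v\big]\ge0.$$
Take $\xi_u$ to be $x_u$ times the $i$th column of $I-f_uf_u^\top$, and sum over $i$. The sums of $\|\xi_u\|^2$ and of $\xi_u^\top\xi_v$ are $(k-1)x_u^2$ and $(k-2+c_e^2)x_ux_v$. Rearranging,
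$$\sum_ew_e(1-c_e)(k-2-c_e)(x_u^2+x_v^2)\le\sum_ew_e(k-2+c_e^2)(x_u-\sigma_{uv}x_v)^2.$$
The left side is at least $(k-3)x^\top\Lambda_fx$, and the right side is at most $(k-1)x^\top Ax$. Lemma 3.1 with $H=3$ finishes the proof. ∎

### 4.2. Our Results for Planar Sparsity Graphs

We use a theorem of Lovász, Thomassen, Wu and Zhang on modulo orientations of graphs without small odd edge cuts [21]. Its planar dual form is as follows.

> *Let $t\ge1$. If every odd cycle of a planar graph has length at least $6t+1$, then the nodes can be labeled by $\mathbb Z_{2t+1}$ so that adjacent labels differ by $\pm1$.*

**THEOREM 4.4.** *If $A$ is real and $G(A)$ is planar, then some frame $f'$ in $\mathbb R^2$ has $\kappa(A,P_{f'})\le94$.*

**PROOF.** Theorem 4.3 gives a frame $f$ in $\mathbb R^{100}$ with $\Lambda_f\preceq\frac{99}{97}A$. Let $\alpha_e$ be the angle between $f_u$ and $\sigma_{uv}f_v$, so that $\alpha_e\le\frac\pi2\rho_e$.

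Consider a cycle whose signs have product $-1$. Multiply the vectors along it by the partial products of the signs. The resulting sequence leads from a unit vector to its negative, so the angles $\alpha_e$ on the cycle sum to at least $\pi$.

Fix $t$. Let $\ell_e$ be the least positive integer with $\ell_e\ge(6t+1)\alpha_e/\pi$ and $(-1)^{\ell_e}=\sigma_{uv}$. Replace each edge $e$ by a path of $\ell_e$ edges. The new graph is planar, and its odd cycles have length at least $6t+1$.

Take the labeling given by [21]. To a node with label $j$, assign the unit vector of $\mathbb R^2$ at angle $2\pi tj/(2t+1)$. Along each new edge this vector is negated and rotated through $\pm\pi/(2t+1)$. On the original nodes we thus obtain a frame whose defects are at most
$$\frac{\ell_e\pi}{2t+1}\le3\alpha_e+\frac{2\pi}{2t+1}.$$
A subsequential limit as $t\to\infty$ is a frame $f'$ with defects at most $\frac{3\pi}2\rho_e$. Hence
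$$\Lambda_{f'}\preceq\tfrac{9\pi^2}4\cdot\tfrac{99}{97}\,A\preceq23A,$$
and Lemma 3.1 applies. ∎

### 4.3. Our Lower Bounds

The orders in Theorem 4.1 are optimal among all preconditioners (2). We prove this in Sections 5.2 and 5.3.

**THEOREM 4.5.**

*(a) For $n\ge3$, there is a real positive definite DD matrix $A$ on the $n$-cycle, with unit edge weights, such that every real one-term sign-free preconditioner has $\kappa(A,P)\ge n/2$.*

*(b) Let $n=16R^2$ for an integer $R\ge2$. There is a real positive definite DD matrix $A$ on a $4$-regular graph, with unit edge weights, such that every real two-term and every complex one-term sign-free preconditioner has $\kappa(A,P)\ge(\ln R)^2/1024$.*

For other values of $n\ge64$, append an identity block to the matrix in (b). A principal submatrix of (2) has the same form, so the bound $\Omega(\log^2n)$ persists.

## 5. PROOF OF THE UPPER AND LOWER BOUNDS

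### 5.1. Improving a Frame

We show that any violation of the Hardy inequality can be used to lower the energy.

**LEMMA 5.1.** *Let $f$ be any frame. Suppose that $\max_u|x_u|=1$ and*
$$\gamma=x^*\Lambda_fx-H_D\,x^*Ax>0.$$
*Then there is a random frame $g$ with $\mathbf E[\mathcal E(f)-\mathcal E(g)]\ge\gamma/(2n)$. For $D\le4$, it can be sampled in $O(n\log n)$ expected operations.*

**PROOF.** Choose unit scalars $\tau_u$ with $x_u=\tau_u|x_u|$. Replace $x_u$, $f_u$ and $\sigma_{uv}$ by $\bar\tau_ux_u$, $\bar\tau_uf_u$ and $\bar\tau_u\sigma_{uv}\tau_v$. This preserves the defects and the values of (1) and (3), so we may assume $x\ge0$.

Name the ends of each edge $e=uv$ so that $x_u\ge x_v$, and write $\sigma=\sigma_{uv}$. Then
$$x^*\Lambda_fx\le\sum_ew_e\rho_e^2x_u^2,\qquad|x_u-\sigma x_v|^2=(x_u-x_v)^2+x_ux_v|1-\sigma|^2. \tag{6}$$

THE CASE $D=1$. Let $\xi_1<\dots<\xi_\ell=1$ be the distinct positive entries of $x$, and let $\xi_0=0$. With probability $(\xi_j-\xi_{j-1})^2$, reset $f$ to $1$ at every node where $x\ge\xi_j$. With the remaining probability, do nothing.

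An edge $uv$ is affected only if $u$ is reset. This has probability between $x_u^2/n$ and $x_u^2$. In that event the old squared defect $\rho_e^2$ is replaced by a new one, which is at most $4$.

If $\sigma=1$, the new defect vanishes unless $u$ is reset and $v$ is not. This has probability at most $(x_u-x_v)^2$. If $\sigma=-1$, we use $x_u^2\le(x_u+x_v)^2$. Therefore
$$\mathbf E[\mathcal E(f)-\mathcal E(g)]\ge\frac1n\sum_ew_e\rho_e^2x_u^2-4x^\top Ax\ge\frac\gamma n.$$

THE CASE $D\ge2$. Write $K=K_D$ and $\eta=1/(2K)$. For $t,\xi>0$, define
$$\phi(t,\xi)=\min\Big\{1,\ \max\Big\{0,\ \frac{1-t/\xi^2}{\eta}\Big\}\Big\},$$
and set $\phi(t,0)=0$. Choose $t$ uniformly from $(0,1)$ and $\omega$ uniformly from the unit ball of $\mathbb K^k$. Put
$$\phi_u=\phi(t,x_u),\qquad y_u=(1-\phi_u)f_u+\phi_u\omega,\qquad g_u=y_u/\|y_u\|.$$
Thus $g$ equals $f$ where $x_u^2\le t$, and it is constant where $x_u^2\ge t/(1-\eta)$.

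*Step 1: the cost of normalizing.* Fix $t$. If $\phi_u\le1/3$, then $\|y_u\|\ge1/3$. Otherwise $y_u$ is uniform in a ball of radius at least $1/3$. In both cases
$$\Pr(\|y_u\|<r)\le(3r)^D\qquad(r>0).$$
For $D\ge3$ this gives
$$\mathbf E_\omega\|y_u\|^{-2}\le9+\int_9^\infty(9/s)^{3/2}\,ds=27.$$
For $D=2$, we condition $\omega$, given $t$, on the event that $\|y_u\|^2\ge1/(18n)$ for all $u$. By a union bound, this event has probability at least $1/2$. After conditioning,
$$\mathbf E_\omega\|y_u\|^{-2}\le2\Big(9+\int_9^{18n}\frac9s\,ds\Big)=18(1+\ln2n).$$
So $\mathbf E_\omega\|y_u\|^{-2}\le K$ in every case. For $D\le4$, rejection sampling produces $\omega$ in $O(1)$ expected trials.

*Step 2: one edge at a fixed threshold.* We have the identity
$$\|y_u-\sigma y_v\|^2=(\|y_u\|-\|y_v\|)^2+\|y_u\|\|y_v\|\,\|g_u-\sigma g_v\|^2.$$
Hence
$$\|g_u-\sigma g_v\|^2\le\tfrac12\big(\|y_u\|^{-2}+\|y_v\|^{-2}\big)\|y_u-\sigma y_v\|^2.$$
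Moreover,
$$y_u-\sigma y_v=(1-\phi_u)(f_u-\sigma f_v)+(\phi_u-\phi_v)(\omega-\sigma f_v)+\phi_v(1-\sigma)\omega.$$
Since $\|\omega\|\le1$, Step 1 gives
$$\mathbf E_\omega\|g_u-\sigma g_v\|^2\le3K\big[(1-\phi_u)^2\rho_e^2+4(\phi_u-\phi_v)^2+\phi_v^2|1-\sigma|^2\big]. \tag{7}$$

*Step 3: averaging over the threshold.* The edge is unchanged when $t\ge x_u^2$, so we integrate over $0<t<x_u^2$. Direct calculation gives
$$\int_0^{x_u^2}(1-\phi_u)^2\,dt=\frac{\eta x_u^2}3,\qquad\int_0^1\phi_v^2\,dt\le x_v^2\le x_ux_v.$$
The derivative $\partial\phi/\partial\xi$ vanishes outside $(1-\eta)\xi^2\le t\le\xi^2$, and it is at most $2/(\eta\xi)$ there. Its norm in $L^2(dt)$ is therefore at most $2/\sqrt\eta$. By Minkowski's integral inequality,
$$\int_0^1(\phi_u-\phi_v)^2\,dt\le\frac4\eta(x_u-x_v)^2.$$
By (6) and (7), the expected decrease in the squared defect of $e$ is at least
$$(1-K\eta)\rho_e^2x_u^2-\frac{48K}\eta(x_u-x_v)^2-3Kx_ux_v|1-\sigma|^2\ \ge\ \tfrac12\rho_e^2x_u^2-96K^2|x_u-\sigma x_v|^2.$$
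Multiplying by $w_e$ and summing over the edges, we obtain
$$\mathbf E[\mathcal E(f)-\mathcal E(g)]\ge\tfrac12\big(x^*\Lambda_fx-192K^2x^*Ax\big)=\gamma/2.\qquad∎$$

**PROOF OF THEOREM 4.1.** A frame of minimum energy cannot be improved, so Lemma 5.1 gives $\Lambda_f\preceq H_DA$. Now apply Lemma 3.1. For $D\ge3$ the bound is $4+6\cdot192\cdot27^2<10^6$. ∎

### 5.2. The Lower Bound for One Term

In both lower bounds we put $\kappa=\kappa(A,P)$ and scale $P$ so that
$$A^{-1}\preceq P\preceq\kappa A^{-1}. \tag{8}$$
In the real case we absorb the magnitudes of the entries of $F_i$ into $N_i$. Then $P=\sum_iS_iN_iS_i$, where $S_i=\operatorname{diag}(s_i)$ for a signing $s_i$.

**PROOF OF THEOREM 4.5(a).** Take the cycle with unit weights, all $d_u=0$, and exactly one sign $-1$. By (1), $A$ is positive definite.

Changing the signs of variables moves the negative edge to any position. Place it just before the node $u$, and let $x$ take the values $1-2j/n$, for $j=0,\dots,n-1$, starting at $u$. Then $x^\top Ax=4/n$, so $(A^{-1})_{uu}\ge n/4$ for every $u$.

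Since the signs have product $-1$, the signing $s_1$ frustrates some edge $uv$. Define $b$ by $b^\top x=x_u-\sigma_{uv}x_v$. By (1), $b^\top A^{-1}b\le1$. Since $N_1$ is entrywise nonnegative, (8) gives
$$\kappa\ge b^\top Pb=P_{uu}+P_{vv}+2(N_1)_{uv}\ge n/2.\qquad∎$$

### 5.3. The Lower Bound for Two Terms

THE MATRIX. We use a signed square grid on the Klein bottle. Let $L=4R$, and let $\Gamma$ be the group of maps
$$(p,q)\mapsto((-1)^jp+iL,\ q+jL),\qquad i,j\in\mathbb Z,$$
acting on $\mathbb Z^2$. It is generated by
$$\alpha(p,q)=(p+L,q),\qquad\beta(p,q)=(-p,q+L),$$
which satisfy $\alpha\beta\alpha=\beta$. The function $\chi=(-1)^i$ is a character of $\Gamma$. Every nonidentity element moves every point by at least $L$ in the maximum norm.

Call $x:\mathbb Z^2\to\mathbb R$ *twisted* if $x(\gamma z)=\chi(\gamma)x(z)$ for all $\gamma\in\Gamma$. We identify twisted functions with vectors in $\mathbb R^n$, where $n=L^2$, by restricting them to $\{0,\dots,L-1\}^2$. Define
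$$x^\top Ax=\sum(x(z)-x(z'))^2,$$
where the sum contains one grid edge $zz'$ from each orbit. Then $A$ has diagonal entries $4$ and four entries $\pm1$ in each row. It is positive definite because a constant twisted function is zero.

A signing is now a twisted function with values $\pm1$. It frustrates exactly the grid edges across which it changes.

Given a unit square, let $C_r$ be the boundary cycle of the concentric square of side $2r-1$. It has $8r-4$ nodes, and $8r$ edges join it to $C_{r+1}$. The block bounded by $C_{R+1}$ has diameter $2R+1\le L-2$ in the maximum norm. Its images under $\Gamma$ are therefore disjoint and nonadjacent.

**PROPOSITION 5.1.** *For any signings $s_1,s_2$, there is a unit square such that both are nonconstant on each of $C_1,\dots,C_R$.*

**PROOF.** Among the signings that frustrate only edges frustrated by $s_i$, choose $s_i'$ with an inclusion-minimal set of frustrated edges. It suffices to prove the statement for $s_1',s_2'$.

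We first find a unit square on which both are nonconstant. Suppose there is none. Define $\theta:\mathbb Z^2\to\mathbb Z_4$ by sending the values $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$ of $(s_1',s_2')$ to $0,1,2,3$.

On each unit square, $\theta$ is constant or takes two adjacent values. So its increments, represented in $\{-1,0,1\}$, sum to zero around the square. Hence $\theta$ lifts to a function $\tilde\theta:\mathbb Z^2\to\mathbb Z$ that changes by at most $1$ along each edge.

The function $\tilde\theta\circ\alpha-\tilde\theta$ is everywhere $2$ modulo $4$, and it changes by at most $2$ along an edge. It is therefore a constant $c\equiv2\pmod4$. In the same way, $\tilde\theta\circ\beta-\tilde\theta$ is a constant $c'$. The relation $\alpha\beta\alpha=\beta$ gives $2c+c'=c'$, a contradiction.

So let $C_1$ be a unit square on which both signings are nonconstant. Suppose $s_i'$ were constant on some $C_r$ with $2\le r\le R$. Give that constant value to every node inside $C_r$, and make the corresponding twisted change in each image of the block. This frustrates no new edge, and it removes the frustrated edges of $C_1$. That contradicts minimality. ∎

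**PROOF OF THEOREM 4.5(b).** Let $P=P_1+P_2$, where $P_i=S_iN_iS_i$. Take the cycles of Proposition 5.1, and put $Y=\sum_{r=1}^R1/r$. Call $b\in\mathbb R^n$ a *probe* if there are nodes $z_r\in C_r$ such that
$$b^\top x=\sum_{r=1}^R\frac{x(z_r)}r\qquad\text{for all twisted }x.$$

*Any two probes are close.* Let $E_r$ be the part of $x^\top Ax$ contributed by $C_r$. Two nodes of $C_r$ are joined within $C_r$ by fewer than $4r$ edges. For probes $b$ and $b'$, two applications of the Cauchy–Schwarz inequality give
$$|(b-b')^\top x|\le\sum_r\frac{\sqrt{4rE_r}}r\le2\sqrt Y\,\|x\|_A.$$
Thus $\|b-b'\|_{A^{-1}}^2\le4Y$. By (8),
$$\|b-b'\|_{P_i}^2\le4\kappa Y\qquad(i=1,2). \tag{9}$$

*Every probe is short with respect to $P$.* By Proposition 5.1, there is a probe $b_i^+$ whose nodes all have $s_i=1$, and a probe $b_i^-$ whose nodes all have $s_i=-1$. The vector $S_ib_i^+$ is nonnegative and $S_ib_i^-$ is nonpositive. Hence $(b_i^+)^\top P_ib_i^-\le0$, and (9) gives
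$$\|b_i^+\|_{P_i}^2\le\|b_i^+-b_i^-\|_{P_i}^2\le4\kappa Y.$$
By (9) and the triangle inequality, every probe $b$ has $\|b\|_{P_i}^2\le16\kappa Y$. Therefore
$$b^\top A^{-1}b\le b^\top Pb\le32\kappa Y. \tag{10}$$

*Every probe is long with respect to $A^{-1}$.* Let $x$ be the twisted function that equals $\sum_{j=r}^R1/j$ on $C_r$, for $r\le R$, and vanishes off the images of these cycles. Then
$$x^\top Ax=\sum_{r=1}^R\frac{8r}{r^2}=8Y,\qquad b^\top x=\sum_{1\le r\le j\le R}\frac1{rj}\ge\frac{Y^2}2.$$
So $b^\top A^{-1}b\ge(b^\top x)^2/x^\top Ax\ge Y^3/32$. Comparing with (10),
$$\kappa\ge Y^2/1024\ge(\ln R)^2/1024.$$

Finally, suppose that a complex one-term preconditioner $P=FNF^*$ satisfies (8). Since $A$ is real, $\bar P$ satisfies (8) too. So does
$$\tfrac12(P+\bar P)=(\operatorname{Re}F)N(\operatorname{Re}F)+(\operatorname{Im}F)N(\operatorname{Im}F).$$
This is a real two-term preconditioner, and the same bound follows. ∎

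## 6. CONCLUSION

For real symmetric positive definite DD matrices, three sign-free terms give a bounded condition number, and in the worst case two do not. Two suffice on planar graphs but not on the Klein bottle. In the Hermitian case, two complex terms are necessary and sufficient.

The main open problem is to construct such preconditioners in nearly linear work. It would also be useful to bring the constant for three terms, which we have not optimized, closer to the value $14$ proved for four.

## 7. APPENDIX: CONSTRUCTION IN POLYNOMIAL WORK

We prove Theorem 4.2 by applying Lemma 5.1 repeatedly. A preliminary diagonal scaling makes the bound on the number of rounds independent of the weights.

**ALGORITHM FRAME.**

INPUT: a Hermitian positive definite DD matrix $A$, and $k$ with $D\le4$.

**[1]** Compute $r_u=(A^{-1})_{uu}$, $\Delta=\operatorname{diag}(1/(nr_u))$ and $C=(\langle A\rangle+\Delta)^{-1}$.

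**[2]** Put $h_u=\sum_vC_{uv}r_v^{-1/2}$, $Q=\operatorname{diag}(h)$ and $\tilde A=Q(A+\Delta)Q$. A tilde marks quantities defined from $\tilde A$.

**[3]** Compute a maximum spanning forest of $G(\tilde A)$. Choose unit scalars $\tau_u$ with $\tau_u=\sigma_{uv}\tau_v$ on its edges, and set $f_u=(\tau_u,0,\dots,0)^\top$.

**[4]** WHILE $2H_D\tilde A-\tilde\Lambda_f$ is not positive definite DO

- **[4.1]** Find $y$ with $\max_u|y_u|=1$ and $y^*\tilde\Lambda_fy\ge2H_D\,y^*\tilde Ay$.
- **[4.2]** Sample $g$ by Lemma 5.1, applied to $\tilde A$, $f$ and $y$.
- **[4.3]** If $\tilde{\mathcal E}(g)<\tilde{\mathcal E}(f)$, replace $f$ by $g$.

**[5]** OUTPUT $f$.

**PROPOSITION 7.1.** *We have $\Delta\preceq A$. The matrix $\tilde A$ is DD, with the signs of $A$ and weights $\tilde w_e=w_eh_uh_v$. Moreover,*
$$\tilde A\succeq\frac1{4n}I,\qquad(\tilde A^{-1})_{uu}\ge\frac1{2n^4}.$$

**PROOF.** Averaging the inequalities $|x_u|^2/r_u\le x^*Ax$ gives $\Delta\preceq A$.

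For any positive definite $B$, we have $(B^{-1})_{uu}=\max_{x\ne0}|x_u|^2/x^*Bx$. By (1), the vector $|x|$ of absolute values satisfies $|x|^\top\langle A\rangle|x|\le x^*Ax$. Hence
$$r_u/2\le((A+\Delta)^{-1})_{uu}\le C_{uu}\le nr_u.$$
Also $0\le C_{uv}\le\sqrt{C_{uu}C_{vv}}$, since $C$ is the inverse of a Laplacian matrix. It follows that
$$\sqrt{r_u}/2\le h_u\le n^2\sqrt{r_u}.$$

The diagonal excess of $\tilde A$ at $u$ is $h_u((\langle A\rangle+\Delta)h)_u=h_ur_u^{-1/2}>0$, so $\tilde A$ is DD. Finally, $\tilde A\succeq Q\Delta Q\succeq I/(4n)$, and $(\tilde A^{-1})_{uu}\ge r_u/(2h_u^2)\ge1/(2n^4)$. ∎

**PROOF OF THEOREM 4.2.** *Initial energy.* Forest edges have defect zero. Any other edge $e=uv$ closes a cycle of at most $n$ edges, each of weight at least $\tilde w_e$. For any $y$, the triangle inequality around this cycle gives
$$\rho_e|y_v|\le\sum_{u'v'\text{ on the cycle}}|y_{u'}-\sigma_{u'v'}y_{v'}|.$$
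Therefore $\tilde w_e\rho_e^2|y_v|^2\le n\,y^*\tilde Ay$. Optimizing over $y$,
$$\tilde w_e\rho_e^2\le n/(\tilde A^{-1})_{vv}\le2n^5.$$
The initial energy is thus at most $n^7$.

*Work.* Symmetric Gaussian elimination performs the test in step [4] in $O(n^3)$ operations. If it meets a nonpositive pivot, back-substitution yields the vector $y$ of step [4.1]. In Lemma 5.1 we then have
$$\gamma\ge H_D\,y^*\tilde Ay\ge1/(4n).$$
So each round lowers the energy by at least $1/(8n^2)$ in conditional expectation. Since the energy is nonnegative, the expected number of rounds is at most $8n^9$. The expected work is $O(n^{12})$.

*Correctness.* On exit, $\tilde\Lambda_f\preceq2H_D\tilde A$. Given $x$, let $y=Q^{-1}x$. By the inequality of arithmetic and geometric means,
$$\sum_{e=uv}w_e\rho_e^2|x_u||x_v|\le y^*\tilde\Lambda_fy\le2H_D\,x^*(A+\Delta)x\le4H_D\,x^*Ax.$$
Using $\rho_e\le2$ and $\big||x_u|-|x_v|\big|\le|x_u-\sigma_{uv}x_v|$, we conclude that
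$$x^*\Lambda_fx=\sum_{e=uv}w_e\rho_e^2\Big[\tfrac12(|x_u|-|x_v|)^2+|x_u||x_v|\Big]\le(2+4H_D)\,x^*Ax.\qquad∎$$

## REFERENCES

1. J.H. Reif, Efficient approximate solution of sparse linear systems, *Computers Math. Applic.* **36** (9), 37–58, (1998).
2. K.D. Gremban, Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems, Ph.D. Thesis, CMU-CS-96-123, Carnegie Mellon University, (1996).
3. O. Axelsson and L. Kolotilina, Diagonally compensated reduction and related preconditioning methods, *Numer. Linear Algebra Appl.* **1**, 155–177, (1994).
4. E.G. Boman, D. Chen, B. Hendrickson and S. Toledo, Maximum-weight-basis preconditioners, *Numer. Linear Algebra Appl.* **11**, 695–721, (2004).
5. D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* **35**, 835–885, (2014).
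6. A. Jambulapati and A. Sidford, Ultrasparse ultrasparsifiers and faster Laplacian system solvers, In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, (2021).
7. R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva and D.A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, In *Proc. 48th ACM Symposium on Theory of Computing*, (2016).
8. A.S. Bandeira, A. Singer and D.A. Spielman, A Cheeger inequality for the graph connection Laplacian, *SIAM J. Matrix Anal. Appl.* **34**, 1611–1630, (2013).
9. C. Lange, S. Liu, N. Peyerimhoff and O. Post, Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians, arXiv:1502.06299, (2015).
10. J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing* **56**, 215–235, (1996).
11. M.S. Narasimhan and S. Ramanan, Existence of universal connections, *Amer. J. Math.* **83**, 563–572, (1961).
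12. S. Burer and R.D.C. Monteiro, A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, *Math. Program.* **95**, 329–357, (2003).
13. R. Schoen and K. Uhlenbeck, Regularity of minimizing harmonic maps into the sphere, *Invent. Math.* **78**, 89–100, (1984).
14. S. Mei, T. Misiakiewicz, A. Montanari and R.I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, arXiv:1703.08729, (2017).
15. A.D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, arXiv:2307.02941, (2023).
16. R. Hardt, D. Kinderlehrer and F.-H. Lin, Stable defects of minimizers of constrained variational principles, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **5**, 297–322, (1988).
17. V.G. Maz'ya, *Sobolev Spaces*, Springer-Verlag, (1985).
18. J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer-Verlag, (2003).
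19. J.H. Bramble, J.E. Pasciak and A.H. Schatz, The construction of preconditioners for elliptic problems by substructuring. I, *Math. Comp.* **47**, 103–134, (1986).
20. G.H. Golub and C.F. Van Loan, *Matrix Computations*, Johns Hopkins University Press, (1989).
21. L.M. Lovász, C. Thomassen, Y. Wu and C.-Q. Zhang, Nowhere-zero 3-flows and modulo $k$-orientations, *J. Combin. Theory Ser. B* **103**, 587–598, (2013).
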